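# Texture Models That Mislabel Their Own Training Samples

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Many tasks in computer vision, from the inspection of materials to the classification of terrain, call for assigning each pixel to one of a few known textures. A standard procedure is to fit a Markov random field to one sample of each texture, and then to label a scene by comparing the fitted energies. Nobody expects wood or carpet to be a sample from the fitted field. One does expect the procedure to recognize the textures on which it was trained.

Geman and Graffigne [9] built such a system. They fit the parameters by Besag's pseudolikelihood [1], which they prove consistent in the large picture limit, with or without phase transitions. To the energy of each label $l$ they add a bias correction $w(l)$, adjusted so that the log odds between two labels have the right sign on both textures. They report that the fitted fields resemble the textures poorly and yet segment them well. This suggests a question: *when does a suitable $w$ exist?*

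It need not exist. Fit the one-parameter Ising model to two binary textures. The first is an Ising field in which neighbors agree 99% of the time. The second consists of bands two pixels wide, with each pixel flipped with small probability, so that neighbors agree about 75% of the time. In the clean bands every pixel sides with the majority of its neighbors, and so the pseudolikelihood estimate tends to infinity as the noise vanishes. The rougher texture thus receives the larger coupling. But the label with the larger coupling is favored in smoother regions, and no $w$ can undo this.

Call an estimator "safe" if it never reverses two textures in this way. We work with identifiable finite-range models on the square lattice, with finitely many grey levels. §2 sets out the framework. In §3 we observe that maximum likelihood is the only safe consistent estimator. We then show that, for the model of [9], every estimator whose consistency rests on conditional frequencies in a fixed window is unsafe. For bounded parameters, a window of radius $r$ suffices when the fitted parameters differ by a large multiple of $r^{-1/2}$, and this order is sharp in that model when the cliques include the eight nearest neighbors. §4 gives the price of safety. On $n\times n$ pictures, uniformly over bounded parameters and all boundary conditions, pseudolikelihood has error of order $n^{-1}$. A safe estimator can always attain $n^{-1/2}$, in some models it can do no better, and even for the Ising model with an external field it cannot beat $n^{-2/3}$.

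**2. Training and labelling.**

*Texture model.* Pixels are indexed by $\mathbb Z^2$, with the maximum norm, and take values in a finite set $\Omega$. Let $\psi(x)\in\mathbb R^k$ be a vector of features depending on $\{x_t:|t|\le R\}$, $R\ge1$, and let $\psi_s$ be its translate to the site $s$. The energy is $-\theta\cdot\sum_s\psi_s$, and the associated conditional distributions are denoted $\Pi_\theta$. The local characteristics $\Pi_\theta(x_0\mid x_t,\,t\neq0)$ involve only sites with $|t|\le2R$. As in [9], we assume *identifiability*: distinct parameters have distinct local characteristics.

A *pair-clique model* has $\Omega=\{0,\dots,q-1\}$, $q\ge2$, and
$$\psi(x)=\big(\Phi(x_0-x_{\tau_1}),\dots,\Phi(x_0-x_{\tau_k})\big).\tag{2.1}$$
Here the $2k$ vectors $\pm\tau_i$ are distinct, and $\Phi$ is even and strictly decreasing on $[0,\infty)$. Such a model is identifiable, since the mixed difference of the energy in $x_0,x_{\tau_i}\in\{0,1\}$ determines $\theta_i$. In [9], $q=16$, $k=6$, and $\Phi(\Delta)=(1+(\Delta/\delta)^2)^{-1}$.

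Let $p(\theta)$ be the pressure, that is, the limiting log partition function per pixel. If $\Lambda$ is a rectangle with sides at most $b$, and $Z_\Lambda$ is its partition function with free, periodic, or any fixed boundary condition, then
$$\big|\log Z_\Lambda(\theta)-|\Lambda|\,p(\theta)\big|\le C|\theta|\,b.\tag{2.2}$$
(Tile the plane with copies of $\Lambda$ and drop the terms that join different tiles.) For each $\theta$ there is at least one stationary ergodic Gibbs state; see [8] for this and other standard facts. The letters $c,C$ denote positive constants that may change from line to line.

A *texture* is any stationary ergodic distribution $\nu$ on $\Omega^{\mathbb Z^2}$. It need not come from the model. We write $m(\nu)=E_\nu\psi$.

*Labelling.* Suppose textures $\nu_1,\dots,\nu_M$, with $m_l=m(\nu_l)$, have been assigned parameters $\theta^{(1)},\dots,\theta^{(M)}$. The MAP labelling of [9] minimizes
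$$U(\sigma)=\sum_s\big\{w(\sigma_s)-\theta^{(\sigma_s)}\cdot\bar\psi_s(x)\big\}+\beta|\partial\sigma|.\tag{2.3}$$
Here $\bar\psi_s$ is a fixed local average of the features near $s$, and $|\partial\sigma|$ counts neighboring pairs with unequal labels.

DEFINITION. The correction $w$ *separates* the textures if
$$\theta^{(l)}\cdot m_l-w(l)>\theta^{(j)}\cdot m_l-w(j)\qquad\text{for all }j\ne l.$$
Textures $l$ and $j$ are *reversed* if $(\theta^{(l)}-\theta^{(j)})\cdot(m_l-m_j)<0$.

These conditions govern the performance of (2.3). Form a scene by dividing the unit square into finitely many rectangles, magnifying by $n$, and filling each rectangle with a sample of one of the textures.

PROPOSITION. *Let $\beta=\beta_n\to\infty$, with $\beta_n=o(n)$. If $w$ separates the textures, the expected number of mislabelled pixels is $o(n^2)$. If two textures are reversed then, for any choice of $w=w_n$, the smaller of their expected numbers of correctly labelled pixels is $o(n^2)$.*

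PROOF. Let $l(s)$ be the true label at $s$, and let $\xi_s=\bar\psi_s-m_{l(s)}$. Let $d(l,j)\ge0$ be $w(j)-\theta^{(j)}\cdot m_l$ less its minimum over $j$. Up to a constant,
$$U(\sigma)=\sum_s d(l(s),\sigma_s)+\beta|\partial\sigma|-\sum_s\theta^{(\sigma_s)}\cdot\xi_s .$$
Cut the picture into $b\times b$ cells $B$, and put $\Xi=\sum_B|\sum_{s\in B}\xi_s|$. Since $\sigma$ is constant on all but $|\partial\sigma|$ cells, the last sum in $U$ is at most $C(\Xi+b^2|\partial\sigma|)$ in absolute value.

Compare a minimizer $\hat\sigma$ with a labelling that is constant on each rectangle and has $d=0$. Once $\beta\ge Cb^2$, this gives
$$\sum_s d(l(s),\hat\sigma_s)\le2C\,\Xi+O(\beta n).$$
Let $n\to\infty$ and then $b\to\infty$. By the ergodic theorem the left side has expectation $o(n^2)$, uniformly in $w$.

If $w$ separates, then $d(l,j)>0$ for $j\ne l$, and the first claim follows. The second follows from $d(l,l)+d(j,j)\ge-(\theta^{(l)}-\theta^{(j)})\cdot(m_l-m_j)$. ∎

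*Training rules.* In the large picture limit an estimator becomes a *rule*, assigning a parameter to each texture in some class that includes the ergodic Gibbs states. A rule is *consistent* if it assigns to each of these its own parameter. It is *safe* if it never reverses two textures.

The maximum likelihood rule maximizes $F(\theta;m(\nu))$, where
$$F(\theta;m)=\theta\cdot m-p(\theta).$$
Block pseudolikelihood (compare [13]) maximizes
$$F_b(\theta;\nu)=b^{-2}E_\nu\log\Pi_\theta(X_B\mid X_{B^c}),$$
where $B$ is a $b\times b$ square. Ordinary pseudolikelihood is the case $b=1$.

The proof of consistency in [9] uses only the frequencies of patterns in a fixed window. The next definition isolates this feature. Throughout, $r>6R$.

DEFINITION. A stationary distribution *imitates $\theta$ to radius $r$* if the conditional law of $X_0$ given $\{X_t:0<|t|\le r\}$ is the local characteristic at $\theta$. A rule is *$r$-local* if it assigns $\theta$ to every texture that imitates $\theta$ to radius $r$.

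Local rules are consistent. Block pseudolikelihood is $r$-local whenever $b\le r-6R$, as we now check.

Let $\nu$ imitate $\theta$, and let $B^+$ be $B$ together with a frame of width $2R$. If $b\le r-2R$, every site of $B$ is within $r$ of all of $B^+$. The law of $X_{B^+}$ then has the Gibbs ratios under single-pixel changes in $B$. Hence $X_B$ is Gibbs given the frame, and every pattern on $B$ has positive probability. If $b\le r-6R$, this last assertion applies to $B^+$ as well. So $b^2\{F_b(\theta;\nu)-F_b(\phi;\nu)\}$ is an average of relative entropies in which every frame has positive weight. By identifiability it is positive for $\phi\neq\theta$.

Finally, let $T$ be a rectangular torus with both sides greater than $2r$, and put $p_T=|T|^{-1}\log Z_T$. The Gibbs distribution on $T$ can be viewed as a stationary distribution on periodic pictures. It imitates $\theta$ to radius $r$, and its feature mean is $\nabla p_T(\theta)$.

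**3. Safe and unsafe rules.** The theorem of [9] has been strengthened to exponential consistency [3] and to central limit theorems [4, 6], all for samples from the model. Away from the model, likelihood and pseudolikelihood are known to aim at different parameters [12, 14], and Wainwright [18] has shown the benefit of matching the approximations used in training and in prediction. The concern here is whether a trained labeller works at all.

THEOREM 1 (SAFETY OF MAXIMUM LIKELIHOOD).

(a) *If $\nu_1,\dots,\nu_M$ have distinct maximum likelihood estimates $\theta^{(l)}$, then $w(l)=p(\theta^{(l)})$ separates them.*

(b) *If a texture $\nu$ is assigned a parameter $\theta$ that does not maximize $F(\cdot\,;m(\nu))$, then it is reversed against some ergodic Gibbs state carrying its true parameter.*

*Hence a consistent rule is safe if and only if it is maximum likelihood wherever it is defined.*

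THEOREM 2 (FAILURE OF LOCAL RULES). *Suppose that $p_T\not\equiv p$ for some torus with sides greater than $2r$. This holds, for every $r$, in every pair-clique model and in every model whose pressure is not real-analytic. Then, for Lebesgue-almost every $\theta$, some mixing texture imitates $\theta$ to radius $r$ but does not have $\theta$ as its maximum likelihood estimate. In particular, no $r$-local rule is safe.*

THEOREM 3 (RESOLUTION OF A WINDOW).

(a) *For every model and every $K$ there is a $C$ with the following property. If $\theta^{(l)}$ maximizes $F_b(\cdot\,;\nu_l)$ and $|\theta^{(l)}|\le K$, $l=1,\dots,M$, then*
$$(\theta^{(l)}-\theta^{(j)})\cdot(m_l-m_j)\ge-C/b\qquad\text{for all }l,j.$$
*If also the $\theta^{(l)}$ are more than $Cb^{-1/2}$ apart, then $w(l)=b^{-2}\log Z_B(\theta^{(l)})$, with free boundary, separates the textures.*

(b) *Take any pair-clique model whose vectors $\tau_i$ include $(1,0),(0,1),(1,1),(1,-1)$. There are $K,c>0$ such that, for all large $r$, there exist a mixing texture $\nu$ imitating some $\theta$ to radius $r$, and an ergodic Gibbs state $\mu$ with parameter $\theta'$, for which $|\theta|,|\theta'|\le K$ and*
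$$|\theta-\theta'|\ge cr^{-1/2},\qquad|m(\nu)-m(\mu)|\ge c,\qquad(\theta-\theta')\cdot(m(\nu)-m(\mu))\le-c/r.$$
*Every $r$-local rule reverses this pair.*

REMARKS. (1) Theorem 1 is an application of known convex analysis. Subdifferentials are cyclically and maximally monotone [16, §24], and Rochet [15] used cyclic monotonicity to decide when corrections like $w$ exist in problems of incentives.

(2) The textures in Theorem 3(b) are easy to tell apart, since their feature means stay a fixed distance from each other. The construction rests on the familiar fact that boundary effects can outweigh a field of order $1/L$ in a box of side $L$; see Schonmann and Shlosman [17].

(3) The equations defining imitation also underlie the linear programming hierarchy for the Ising model, whose convergence is studied by Cho and Sun [2].

(4) The results concern labelling by energies, as in (2.3). If one scores pixels by log local characteristics instead, then label $j$ has mean score $F_1(\theta^{(j)};\nu_l)$ on texture $l$. Pseudolikelihood estimates that are unique and distinct then need no correction.

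PROOF OF THEOREMS 1–3. Three lemmas are needed. We state them first and prove them at the end of the section.

LEMMA 1. *For each $K$ there are $c,C$ such that, whenever $|\theta|,|\phi|\le K$,*

(a) $p\big(\tfrac12(\theta+\phi)\big)\le\tfrac12\big(p(\theta)+p(\phi)\big)-c|\theta-\phi|^2$;

(b) $|F_b(\theta;\nu)-F(\theta;m(\nu))|\le C/b$ *for every $b$ and every stationary $\nu$.*

LEMMA 2. *If a stationary distribution $\lambda$ imitates $\theta$ to radius $r$, then there are mixing textures $\nu$ that do the same, with $m(\nu)$ arbitrarily close to $m(\lambda)$.*

For the third lemma, let
$$D_s(x)=-\Phi(x_s-x_{s+(1,1)})-\Phi(x_s-x_{s+(1,-1)}).$$
For odd $L$, let $T_L$ be the torus of width $L$ and height $L+1$. The two *striped pictures* have constant rows, alternately at levels $0$ and $q-1$. Vertical stripes of this kind do not fit on $T_L$.

LEMMA 3. *There is a $J_0$ such that, for $J\ge J_0$ and all large odd $L$, the following holds under the distribution proportional to $\exp\{J\sum_sD_s\}$ on $T_L$. With probability at least $1-3e^{-L/96}$, the picture differs from a striped picture at no more than $|T_L|/24$ sites.*

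Suppose $\nu$ imitates $\theta$ to radius $r$. Then $\theta$ maximizes $F_{r-6R}(\cdot\,;\nu)$, so Lemma 1(b) gives
$$F(\phi;m(\nu))\le F(\theta;m(\nu))+C/r,\qquad|\theta|,|\phi|\le K.\tag{3.1}$$
For a stationary Gibbs state we may let $r\to\infty$. By Lemma 1(a), $F$ has at most one maximizer. Thus maximum likelihood is consistent.

*Theorem 1.* Part (a) restates the uniqueness of the maximizer. Adding the inequality $F(\theta^{(l)};m_l)\ge F(\theta^{(j)};m_l)$ to the same inequality with $l,j$ exchanged shows that maximum likelihood is safe.

For (b), concavity provides a direction $u$ in which $F(\cdot\,;m(\nu))$ has positive derivative at $\theta$. With $g(t)=p(\theta+tu)$, this says $u\cdot m(\nu)>g'(0+)$. The right derivative of a convex function is right-continuous, so $u\cdot m(\nu)>g'(t+)$ for some $t>0$. Let $\mu$ be an ergodic Gibbs state at $\theta'=\theta+tu$. Since $\theta'$ maximizes $F(\cdot\,;m(\mu))$, we have $u\cdot m(\mu)\le g'(t+)$. Hence $(\theta-\theta')\cdot(m(\nu)-m(\mu))<0$.

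*Theorem 2.* By (2.2), $p_{T'}\to p$ along large square tori. So there is a second torus $T'$, with sides greater than $2r$, for which $p_{T'}\not\equiv p_T$. Both functions are real-analytic and equal $\log|\Omega|$ at the origin, so their gradients differ almost everywhere. Also $p$ is differentiable almost everywhere. Thus, for almost every $\theta$, one of the two torus distributions has feature mean different from $\nabla p(\theta)$. Lemma 2 replaces it by a mixing texture, and Theorem 1(b) applies.

The hypothesis is clear if $p$ is not analytic. In a pair-clique model take $\theta=(1,0,\dots,0)$. A torus then splits into independent rings whose length $j$ is the order of $\tau_1$, and
$$p_T(\theta)=j^{-1}\log\operatorname{tr}Q^j,\qquad Q_{ab}=e^{\Phi(a-b)}.$$
The matrix $Q$ is symmetric, and its rank is at least two because $\Phi(0)\ne\Phi(1)$. For even $j$, therefore, $p_T(\theta)$ strictly exceeds the logarithm of the largest eigenvalue of $Q$, which is $p(\theta)$. There are arbitrarily large square tori on which $j$ is even.

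*Theorem 3*(a). Let $\phi$ be the midpoint of $\theta^{(l)}$ and $\theta^{(j)}$. By Lemma 1(b), $F(\phi;m_l)\le F(\theta^{(l)};m_l)+2C/b$. Together with Lemma 1(a), this yields
$$F(\theta^{(l)};m_l)-F(\theta^{(j)};m_l)\ge2c\,|\theta^{(l)}-\theta^{(j)}|^2-4C/b.$$
Adding the same inequality with $l,j$ exchanged gives the first claim. The second follows since $w(l)=p(\theta^{(l)})+O(1/b)$, by (2.2).

*Theorem 3*(b). Put
$$V_s(x)=\Phi(x_s-x_{s+(0,1)})-\Phi(x_s-x_{s+(1,0)}),\qquad\kappa=\Phi(0)-\Phi(q-1).$$
Then $|V_s|\le\kappa$, and $V_s=-\kappa$ on a striped picture. We use only parameters for which $\theta\cdot\psi_s=JD_s+hV_s$, and denote them by $(J,h)$. Write $m_D,m_V$ for the means of $D_0,V_0$, and let $P(J)=p(J,0)$.

The convex function $P$ is twice differentiable almost everywhere. We may therefore fix $J\ge J_0$ at which
$$0\le P(J+u)-P(J)-uP'(J)\le Cu^2,\qquad|u|\le2.\tag{3.2}$$
Let $L=2r+1$, $h=1/(400\kappa L)$, and $\delta=\epsilon L^{-1/2}$, with $\epsilon\in(0,1]$ to be chosen. Take $\theta=(J+\delta,h)$ and $\theta'=(J,0)$.

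On $T_L$, switching on the field $h$ multiplies probabilities by at most $e^{2\kappa h|T_L|}=e^{(L+1)/200}$. So the event in Lemma 3 still has probability tending to one at $\theta$. Each $V_s$ involves three pixels, so on this event the average of the $V_s$ is at most $-3\kappa/4$. By Lemma 2, for large $r$ there is a mixing texture $\nu$ imitating $\theta$ to radius $r$ with $m_V(\nu)\le-\kappa/2$.

Exchanging the coordinate axes preserves the model at $\theta'$ and changes the sign of $m_V$. So there is an ergodic Gibbs state $\mu$ at $\theta'$ with $m_V(\mu)\ge0$. By consistency of maximum likelihood, $m_D(\mu)=P'(J)$.

Now apply (3.1) with $\phi=(J+\delta+u,0)$ and $u=L^{-1/2}$. The terms involving $h$ are $O(1/L)$, since $p$ is Lipschitz. Hence, by (3.2),
$$u\,m_D(\nu)\le P(J+\delta+u)-P(J+\delta)+C/L\le uP'(J)+C_1/L,$$
where $C_1$ does not depend on $\epsilon$. Consequently
$$(\theta-\theta')\cdot(m(\nu)-m(\mu))\le\delta\,C_1L^{-1/2}-\tfrac12h\kappa=\big(C_1\epsilon-\tfrac1{800}\big)L^{-1}.$$
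Any fixed $\epsilon\le1/(1600C_1)$ gives all three assertions. ∎

It remains to establish the lemmas.

PROOF OF LEMMA 1. Part (a) is classical [7], and we recall the argument. Consider the free Gibbs distribution on a large square, at a parameter of norm at most $K$, and let $u$ be a unit vector. Take the sites of a grid of spacing $2R+1$ that lie more than $2R$ from the border, and condition on all other pixels. The grid pixels become independent, and $u\cdot\sum_s\psi_s$ becomes a sum of functions of one grid pixel each. Its variance is therefore at least the sum of the expected conditional variances of these functions.

Every pattern around a grid site has probability bounded below. The sum over patterns of the conditional variance is positive by identifiability, and is bounded below by compactness. So the Hessian of the log partition function per pixel is at least a fixed positive multiple of the identity. The resulting midpoint inequality passes to the limit.

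For (b), note that $b^2F_b(\theta;\nu)=(b+2R)^2\,\theta\cdot m(\nu)-E_\nu\log Z_B$, where $Z_B$ has boundary condition $X$. Now use (2.2). ∎

PROOF OF LEMMA 2. Let $W=\{t:|t|\le r\}$, and let $\mathcal M$ be the compact convex set of marginals on $W$ of stationary distributions. Imitation of $\theta$ is a linear condition on this marginal, and $m$ is a linear function of it. Let $\mu$ be a stationary Gibbs state at $\theta$.

We first show that the marginal of $\mu$ lies in the relative interior of $\mathcal M$. Otherwise some function $f$ of $x_W$ has mean zero under $\mu$, nonnegative mean under every stationary distribution, and mean one under some stationary distribution. Sum the translates of $f$ that fit in an $n\times n$ square. There is a pattern $y$ on the square for which this sum is at least $(n-2r)^2$, and a pattern $y'$ for which it is at most zero.

Tile a sample from $\mu$ by such squares and replace each tile showing $y$ by $y'$. Such tiles have positive probability. Each replacement lowers the total of the translates of $f$ by at least $(n-2r)^2-O(n)$. For large $n$, a uniform random shift now yields a stationary distribution under which $f$ has negative mean. This is a contradiction.

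It follows that the marginal $v_0$ of $(1-\epsilon)\lambda+\epsilon\mu$ is relatively interior for every $\epsilon\in(0,1)$. It suffices to realize $v_0$ exactly by a mixing texture.

Given $v\in\mathcal M$, make a mosaic as follows. Each site is independently a seed with small probability. Assign every site to its nearest seed in Euclidean distance, breaking ties lexicographically. Fill the resulting cells with independent samples of a stationary distribution having marginal $v$. The mosaic is a factor of an i.i.d. field, and so is mixing.

Its marginal $G(v)\in\mathcal M$ is a mixture, over partitions of $W$, of products of marginals of $v$. Thus $G$ is continuous. As the seeds become sparse, $W$ lies in one cell with probability tending to one, so $G(v)-v\to0$ uniformly. Take a closed ball about $v_0$, in the affine hull of $\mathcal M$, that is contained in $\mathcal M$. For sparse enough seeds, $v\mapsto v_0+v-G(v)$ maps this ball into itself. At a Brouwer fixed point, $G(v)=v_0$. ∎

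PROOF OF LEMMA 3. Write $T=T_L$, $A=(q-1)/2$, and $y_s=(-1)^{s_2}(x_s-A)$. This is well defined because the height is even. The striped pictures are $y\equiv\pm A$. Join diagonal neighbors by edges. The weight of a picture is then
$$\prod_{\text{edges }st}e^{-J\Phi(y_s+y_t)}.$$

Because $L$ is odd, this graph is connected. It is the quotient of the square grid on $\{s:s_1+s_2\text{ even}\}$ by $2L\mathbb Z\times(L+1)\mathbb Z$. Every cycle of its dual graph of length at most $L$ therefore lifts to a cycle in the plane.

Call an edge *good* if $y_s=y_t=\pm A$, and *bad* otherwise. On a bad edge, $\Phi(y_s+y_t)$ exceeds its minimum by at least $g=\Phi(q-2)-\Phi(q-1)>0$. We claim that, for every set $E$ of edges,
$$\Pr(\text{all edges of }E\text{ are bad})\le\epsilon^{|E|},\tag{3.3}$$
where $\epsilon\to0$ as $J\to\infty$, uniformly in $L$.

For a set $H$ of sites, with outer boundary $\partial H$, let $\mathcal E_H$ be the event that each site of $H$ lies on a bad edge and that $|y|=A$ on $\partial H$. Let $Z(y_{\partial H})$ be the weight of the edges not meeting $H$, summed over the pixels outside $H\cup\partial H$.

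For fixed moduli $|y_s|$, each edge weight has the form $a+b\,e_se_t$, where $a,b\ge0$ and the $e_s$ are the signs. (A site with $y_s=0$ is given both signs, with weight $\frac12$ each.) Expand the product and sum over the free signs, as in the proof of Griffiths' inequality. The result is a polynomial in the boundary signs with nonnegative coefficients. Hence $Z(y_{\partial H})\le Z(A,\dots,A)$ whenever $|y|=A$ on $\partial H$.

On $\mathcal E_H$ at least $|H|/2$ bad edges meet $H$, and there are at most $(16q)^{|H|}$ possibilities for $y$ on $H\cup\partial H$. Comparison with the pictures equal to $A$ on this set gives
$$\Pr(\mathcal E_H)\le(16q\,e^{-Jg/2})^{|H|}.$$

Suppose all edges of $E$ are bad. Among the connected components of the set of endpoints of bad edges, let $H$ be the union of those that meet $E$. Then $\mathcal E_H$ occurs, and $|H|\ge|E|/2$. Exploring outward from $E$ identifies $H$ with at most $5|H|$ membership questions, so there are at most $32^v$ candidates of size $v$. Summing over $v\ge|E|/2$ proves (3.3).

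Now take $\epsilon$ small. By (3.3), each of the following events has probability at most $e^{-L}$ for large $L$.

(i) More than $|T|/48$ sites have $|y_s|<A$. Each such site makes the edge from $s$ to $s+(1,1)$ bad, so the probability is at most $2^{|T|}\epsilon^{|T|/48}$.

(ii) Some simple dual cycle of length greater than $L$ crosses only bad edges. The probability is at most $|T|\sum_{j>L}(4\epsilon)^j$.

Assume that (ii) does not occur. The edges leaving $\{s:y_s>0\}$ are bad, and their duals split into a family $\Gamma$ of edge-disjoint simple cycles of length at most $L$. A cycle $\gamma\in\Gamma$ encloses at most $|\gamma|^2$ sites. Modulo two, the indicator of $\{y_s>0\}$ is a constant plus the sum of the indicators of these interiors. It is therefore constant off a set of at most $\sum_\Gamma|\gamma|^2$ sites.

Put $a_\gamma=e^{|\gamma|^2/L}-1\le L^{-1}|\gamma|^2e^{|\gamma|}$. Expand $\prod_\Gamma(1+a_\gamma)$ as a sum over subfamilies, and apply (3.3) to each possible edge-disjoint family. For small $\epsilon$ we obtain
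$$E\Big[\exp\Big\{L^{-1}\sum_\Gamma|\gamma|^2\Big\};\ \text{not (ii)}\Big]\le\exp\Big\{\frac{|T|}L\sum_{j\ge1}j^2(4e\epsilon)^j\Big\}\le e^{|T|/(96L)}.$$
By Markov's inequality, the probability that (ii) fails and $\sum_\Gamma|\gamma|^2>|T|/48$ is at most $e^{-L/96}$. Outside this event, (i), and (ii), the picture $y$ agrees with one of the constants $\pm A$ at all but $|T|/24$ sites. ∎

**4. The price of safety.** We now let the training samples come from the model, under the assumptions made in [9]. Let $S_n$ be an $n\times n$ square. A *$\theta$-field* is any distribution on $\Omega^{S_n}$ that has the local characteristics $\Pi_\theta$ at all sites more than $2R$ from the complement of $S_n$. Nothing is assumed about the boundary. Let $m_n(x)$ be $n^{-2}$ times the sum of $\psi_s(x)$ over the sites more than $R$ from that complement.

DEFINITION. An estimator $\hat\theta_n:\Omega^{S_n}\to\mathbb R^k$ is *safe* if
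$$(\hat\theta_n(x)-\hat\theta_n(x'))\cdot(m_n(x)-m_n(x'))\ge0\qquad\text{for all }x,x'.$$

If this inequality fails for two training pictures, no $w$ gives the average log odds the right sign on both. For a radius $K$, define
$$\rho_n(\epsilon)=\sup\Pr\big(|\hat\theta_n(X)-\theta|>\epsilon\big),$$
where the supremum is over $|\theta|\le K$ and all $\theta$-fields.

THEOREM 4 (ACCURACY OF SAFE ESTIMATORS).

(a) *For every model and every $K$, the maximizer of $F(\cdot\,;m_n(x))$ over $|\theta|\le K$ is safe, and $\rho_n(Cn^{-1/2})\to0$ for some $C$.*

(b) *There are a model with $|\Omega|=4$ and $k=2$, and constants $K,c>0$, such that $\rho_n(cn^{-1/2})\to1$ for every sequence of safe estimators.*

(c) *For the nearest-neighbor Ising model with unknown coupling and external field, there are $K,c>0$ such that $\liminf\rho_n(cn^{-2/3})\ge\frac14$ for every sequence of safe estimators.*

REMARKS. (1) Pseudolikelihood has error $O_P(n^{-1})$ in the same uniform sense. Its score at the true parameter is a sum of bounded, conditionally centered terms, orthogonal at distances greater than $2R$, and so is $O_P(n)$. With probability tending to one, every neighborhood pattern has frequency bounded below, by the argument of [9, Lemma 1]. The Hessian near $\theta$ is then at most $-cn^2$. The proof of (b) therefore shows that pseudolikelihood can reverse two training pictures drawn from the model itself, with probability tending to one.

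(2) The classical edge effect in lattice estimation is a bias of order $n^{-1}$ [5, 11]. The larger errors here come from first-order phase transitions. The unfavorable parameters vary with $n$.

(3) We do not know whether $2/3$ is the exact exponent for the Ising model.

PROOF OF THEOREM. Two further lemmas are needed.

LEMMA 4. *For each $K$ there is a $C$ such that, for $|\theta|\le K$ and every $\theta$-field, with probability at least $1-Cn^ke^{-n}$,*
$$\sup_{|\phi|\le K}F(\phi;m_n(X))\le F(\theta;m_n(X))+C/n.$$

LEMMA 5. *Consider the Ising model on a $b\times b$ square, with coupling $J$ and field $0\le h\le1/(10b)$. Let the boundary be minus on the left and bottom and plus on the top and right. Let $Q$ be the lower left subsquare of side $\lfloor b/20\rfloor$. If $J$ and $b$ are large, each site of $Q$ is plus with probability at most $1/20$.*

*Part* (a). Safety follows by adding two inequalities, as in Theorem 1. On the event of Lemma 4, apply Lemma 1(a) at the midpoint $\phi$ of $\theta$ and $\hat\theta_n$. Since $F(\hat\theta_n;m_n)\ge F(\theta;m_n)$, we get $c|\hat\theta_n-\theta|^2\le C/n$.

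*Part* (b). Let the state of a pixel be $(x_s,z_s)\in\{0,1\}\times\{-1,1\}$. The two features are $D_s(x)$, with $q=2$ and any $\Phi$ as in (2.1), and
$$Y_s=z_sI_s,\qquad I_s=1\{x_s\ne x_{s+(1,0)}\}.$$
Call the parameters $(J,t)$. The model is identifiable, since changing $z_s$ reveals $t$ and a mixed difference along a diagonal reveals $J$.

Summing out $z$ leaves a weight proportional to
$$\exp\Big\{J\sum_sD_s+(\log\cosh t)\sum_sI_s\Big\}.$$
In particular $0\le p(J,t)-p(J,0)\le t^2/2$. Given $x$, the $Y_s$ are independent, with means $I_s\tanh t$.

Fix $J$ as in (3.2), and let $K=J+2$ and $t=1/(10\sqrt n)$. Let $L$ be the odd member of $\{n,n+1\}$. Let $X$ be the restriction to $S_n$ of a sample on $T_L$ at $\theta=(J,t)$. Let $X'$ be the restriction of a sample on the transposed torus at $\theta'=(J,t/2)$. These are a $\theta$-field and a $\theta'$-field.

Relative to $t=0$, probabilities for the first coordinate $x$ are multiplied by at most $e^{t^2|T_L|/2}=e^{n/200+O(1)}$. So Lemma 3 applies to both fields. With probability tending to one, the average of $I_s$ is at most $\frac1{12}+o(1)$ for $X$, and at least $\frac{11}{12}-o(1)$ for $X'$, whose stripes are vertical. The average of $Y_s$ has conditional standard deviation at most $1/n=o(t)$. Hence, with probability tending to one, the second component of $m_n$ lies in $[-t/8,t/8]$ for $X$ and in $[3t/8,t]$ for $X'$.

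For the first component, apply Lemma 4 with $\phi$ obtained from the true parameter by changing $J$ to $J\pm n^{-1/2}$. By (3.2), and since $t^2=O(1/n)$, this component is within $Cn^{-1/2}$ of $P'(J)$ for both fields, again with probability tending to one.

We thus have sets of pictures $\mathcal G$ and $\mathcal G'$, of probability $1-o(1)$ under the respective fields, with the following property. For any member of $\mathcal G$ and any member of $\mathcal G'$, the difference $\Delta$ of their values of $m_n$ satisfies
$$(\theta-\theta')\cdot\Delta\le-t^2/8,\qquad|\Delta|\le C_2t.$$
Estimates within $t/(32C_2)$ of $\theta$ and $\theta'$ would reverse the two pictures. So a safe estimator errs by more than this amount either throughout $\mathcal G$ or throughout $\mathcal G'$.

*Part* (c). Fix a large coupling $J$, let $K=J+1$, and let $\mu_h$ be the infinite-volume plus state at field $h\ge0$. We use two standard low-temperature facts:
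$$\mu_0(X_0=-1)\le\tfrac1{20},\qquad E_{\mu_h}X_0-E_{\mu_0}X_0\le\chi h\quad\text{for some }\chi<\infty.$$
The first is Peierls' estimate. The second holds because truncated two-point functions decrease with nonnegative fields [10], and decay exponentially under $\mu_0$ [8, Chapter 5].

Put $h=\epsilon n^{-2/3}$ and $b=\lfloor1/(10h)\rfloor$. Let $X$ have parameter $\theta=(J,h)$ on $S_n$, with minus boundary. Let $X'$ and $X^+$ be the restrictions to $S_n$ of samples from $\mu_0$ and $\mu_h$, so that $X'$ has parameter $\theta'=(J,0)$. By the FKG inequality we can couple the three pictures so that $X\le X^+$ and $X'\le X^+$. Let $N$ and $N'$ be the numbers of sites at which $X$ and $X'$, respectively, differ from $X^+$.

On the lower left $b\times b$ corner of $S_n$, the picture $X$ is stochastically below the field of Lemma 5. So $X$ and $X^+$ agree at a given site of $Q$ with probability at most $1/10$. By Markov's inequality, with probability at least $3/5$,
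$$N\ge|Q|/2\qquad\text{and}\qquad N'\le5\chi hn^2=5\chi\epsilon\,n^{4/3}.$$
Since $|Q|\sim n^{4/3}/(200\epsilon)^2$, a small fixed $\epsilon$ ensures that $N'\le N/4$ on this event.

Let $\Delta=m_n(X)-m_n(X')$. On the same event, the magnetization component of $n^2\Delta$ is $2(N'-N)+O(n)\le-N$, while $n^2|\Delta|\le C_3N$. Hence
$$(\theta-\theta')\cdot\Delta\le-h|\Delta|/C_3<0.$$
A safe estimator must then err by more than $h/(4C_3)$ on one of the two pictures. So one of the two error probabilities is at least $3/10$. ∎

PROOF OF LEMMA 4. Condition on the pixels within $2R$ of the complement of $S_n$. The others are then Gibbs with a fixed boundary condition. By (2.2), for $|\phi|\le K$,
$$E\exp\big\{n^2\big(F(\phi;m_n(X))-F(\theta;m_n(X))\big)\big\}\le e^{Cn}.$$
So the difference $F(\phi;m_n(X))-F(\theta;m_n(X))$ exceeds $(C+1)/n$ with probability at most $e^{-n}$. Apply this on a net of mesh $1/n$, and use the fact that $F$ is uniformly Lipschitz in $\phi$. ∎

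PROOF OF LEMMA 5. Let $\lambda=e^{-2J}$, and take the dual grid to be $\{0,\dots,b\}^2$. Through their disagreeing pairs, pictures correspond to the sets $E$ of dual edges that have odd degree exactly at $(0,b)$ and $(b,0)$. At $h=0$ the weight of $E$ is $\lambda^{|E|}$. Let $Z$ be the total weight, and let $Z_0$ be the corresponding sum over edge sets with all degrees even.

We first bound $Z$ from below. In the ensemble of even edge sets on any subgraph, a given cycle $\gamma$ is present with probability at most $\lambda^{|\gamma|}$. For small $\lambda$, a given vertex is therefore touched with probability at most $0.1$. Deleting vertices one at a time, we find that the even sets avoiding all vertices of a given monotone staircase from $(0,b)$ to $(b,0)$ have weight at least $0.9^{2b+1}Z_0$. Adjoining the staircases to these sets gives distinct pictures. So, for large $b$,
$$Z\ge\binom{2b}{b}\lambda^{2b}\,0.9^{2b+1}Z_0\ge3^b\lambda^{2b}Z_0.$$

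Next, the sets $E$ containing a given self-avoiding path $\gamma$ from $(0,b)$ to $(b,0)$ have weight at most $\lambda^{|\gamma|}Z_0$. Give the steps down, up, right, and left the weights $0.9$, $\lambda^2/0.9$, $0.05$, and $20\lambda^2$. For small $\lambda$ these add to at most $0.96$, so all walks from a given point have total weight at most $25$. It follows that
$$\sum_{\gamma:(0,b)\to(i,j)}\lambda^{|\gamma|}\le25\,(\lambda/0.9)^{b-j}(20\lambda)^i.$$
The same bound, with $i$ and $j$ exchanged, holds for walks from $(i,j)$ to $(b,0)$.

Since $0.9^{-2}\,20^{1/10}<1.7$, the paths through some vertex with $i,j\le b/20$ satisfy $\sum\lambda^{|\gamma|}\le2^b\lambda^{2b}$ for large $b$. So at $h=0$ the set $E$ contains such a path with probability at most $(2/3)^b$. The field multiplies this by at most $e^{2hb^2}\le e^{b/5}$, and the product tends to zero.

Finally, decompose $E$ into a self-avoiding path from $(0,b)$ to $(b,0)$ and edge-disjoint simple cycles. If the path avoids the vertices with $i,j\le b/20$, then $Q$ lies on its minus side, and any plus site of $Q$ is enclosed by one of the cycles. A cycle $\gamma$ encloses at most $b|\gamma|$ sites. Flipping them shows that $\gamma\subset E$ with probability at most $(\lambda e^{2hb})^{|\gamma|}\le(\lambda e^{1/5})^{|\gamma|}$. For small $\lambda$, the sum of these bounds over the cycles enclosing a given site is less than $1/40$. ∎
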